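# Stability of Non Commutative Filters and Neural Networks from Pairs of Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Parada-Mayorga, Butler and Ribeiro for convolutional filters and neural networks on non commutative algebras, with the same constants. Each block of a perturbation couples at most two frequencies, so it can be estimated on a small invariant subspace. One application of the Cauchy–Schwarz inequality then combines the blocks. The argument also corrects the statement: Lipschitz conditions must be tested on matrices large enough to hold two frequencies. We show that every smaller size fails, including the size originally specified when the model is reducible.

## I. Introduction

Convolutional architectures are built from shift operators that are seldom known exactly, so it matters how their outputs respond to errors in the model. Stability to deformations was established for scattering transforms in [2], for graph neural networks in [3], and for commutative algebraic neural networks in [4]. The last of these works uses algebraic signal processing [5], where a filter is a polynomial in the shifts.

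On multigraphs and on most groups the shifts do not commute, and frequencies are matrices. Parada-Mayorga, Butler and Ribeiro [1] treat this case. Their main result [1, Theorem 3 and Corollary 1] asserts that filters with Lipschitz and integral Lipschitz responses are stable to additive and relative perturbations. Their proof vectorizes the derivative of the filter, expands it in tensor products of spectral projections, and compares off-diagonal with diagonal blocks through the contractivity of $*$-homomorphisms. This is done once for each kind of perturbation. We know of no other proof, and the conference version [6] refers back to it. Velasco et al. [7] prove bounds of a different kind, in terms of the coefficients of the filter.

Our contributions are the following.

**(C1)** We show that the derivative of a filter obeys a bound on the whole signal space exactly when it does so on every pair of frequencies (Theorem 1). The proof uses only restriction to invariant subspaces and Cauchy–Schwarz.

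**(C2)** We deduce the stability of filters and networks with the constants of [1] (Theorems 2 and 3).

**(C3)** We determine the smallest size of frequency response for which the stability theorem is true (Proposition 1).

Contribution (C3) concerns a gap in [1]. That paper tests filters on matrices of size $r$, the largest dimension of a frequency, and postulates that a filter can be identified with its response of that size. Where this identification holds, the printed theorem is true for a degenerate reason (Proposition 2). For multigraph filters the identification fails, and **the printed theorem is false**. We therefore test on the largest dimension $n\le 2r$ of a pair of frequencies. We also keep the second order term that [1] includes for filters but omits for networks. Counterexamples show that both changes are necessary.

The ingredients are classical. For scalar frequencies, Theorem 1 is the entrywise argument behind Hilbert–Schmidt estimates for functions of normal operators [8]. The blockwise action of derivatives on direct sums, and the doubling of matrix size that accompanies it, are basic to non commutative function theory [9], [10]. Corollary 1 uses the $2\times2$ device commonly attributed to Berberian. The counterexamples use the identity of algebraicity for matrices [11].

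## II. Non Commutative Filters and Neural Networks

Let $(\mathcal A,\mathcal M,\rho)$ be an algebraic signal model. Here $\mathcal A$ is a unital algebra with generators $g_1,\dots,g_m$, and $\rho$ represents it by bounded operators on a complex Hilbert space $\mathcal M$. The shifts $S_i=\rho(g_i)$ form the tuple $\mathbf S$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm.

A filter is specified by a polynomial $p$ in non commuting variables $t_1,\dots,t_m$, and it acts by $x\mapsto p(\mathbf S)x$. By the product rule, its $i$th partial Fréchet derivative at any tuple $\mathbf X$ is a finite sum

$$
D_ip(\mathbf X)\{H\}=\sum_j f_j(\mathbf X)\,H\,h_j(\mathbf X),\tag{1}
$$

with one term for each occurrence of $t_i$ in $p$. The polynomials $f_j,h_j$ depend only on $p$ and $i$.

An algebraic neural network with $N$ layers and one feature per layer maps $x_0=x$ to $x_N$ by

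$$
x_\ell=\sigma_\ell\big(p_\ell(\mathbf S^{(\ell)})x_{\ell-1}\big).
$$

Each layer has its own signal model. The map $\sigma_\ell$ combines nonlinearity and pooling. It is $C_\ell$-Lipschitz and satisfies $\sigma_\ell(0)=0$.

## III. Spectral Representations

As in [1], the model has a Fourier decomposition $\mathcal M=\bigoplus_k\mathcal U_k$ into irreducible invariant subspaces. The projections $P_k$ onto the summands commute with the shifts. The proof in [1] requires that a block diagonal operator have the norm of its largest block. This gives $\|P_k\|=1$, so the sum is orthogonal, and we adopt the same setting. The sum may be infinite, and summands may be isomorphic.

The $k$th *frequency* is the restriction $\boldsymbol\Lambda_k$ of $\mathbf S$ to $\mathcal U_k$. A *pair of frequencies* is the restriction $\mathbf S_{kl}$ of $\mathbf S$ to $\mathcal U_k+\mathcal U_l$. It equals $\boldsymbol\Lambda_k\oplus\boldsymbol\Lambda_l$ if $k\ne l$, and $\boldsymbol\Lambda_k$ if $k=l$. We put

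$$
r=\max_k\dim\mathcal U_k,\qquad n=\max_{k,l}\dim(\mathcal U_k+\mathcal U_l)\le 2r .
$$

An irreducible model has $n=r$. The *response of size $s$* of a filter $p$ is the function $\mathbf X\mapsto p(\mathbf X)$ on $m$-tuples of $s\times s$ matrices.

## IV. Perturbation Models

The perturbed shifts of [1] are $\tilde S_i=S_i+T_i(S_i)$, where

$$
T_i(X)=T_{0,i}+T_{1,i}X,\qquad \|T_{a,i}\|_F\le\delta\|T_{a,i}\|\quad(a=0,1).\tag{2}
$$

The deformation is measured over a set $\mathcal S$ of admissible shifts, containing the $S_i$, by

$$
\tau_0=\max_i\sup_{X\in\mathcal S}\|T_i(X)\|,\qquad
\tau_1=\max_i\sup_{X\in\mathcal S}\|DT_i(X)\|=\max_i\|T_{1,i}\|.
$$

As in the proof in [1], we take $\|T_{0,i}\|\le\tau_0$, which holds whenever $0\in\mathcal S$. Remark 1 treats arbitrary $\mathcal S$.

Let $\varepsilon=\max_i\|\tilde S_i-S_i\|$. The notation $O(\cdot)$ refers to $\varepsilon\to0$, with the filters and the unperturbed models fixed.

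**Definition 1 (Stability [1], [4]).** The operator $p(\mathbf S)$ is *stable with constants $K_0,K_1$* if, for all $x\in\mathcal M$,

$$
\|p(\tilde{\mathbf S})x-p(\mathbf S)x\|\le\big[K_0\tau_0+K_1\tau_1+O(\varepsilon^2)\big]\|x\|.\tag{3}
$$

## V. Stability Theorems

We first recall the two classes of filters, making the matrix size explicit.

**Definition 2 (Lipschitz and integral Lipschitz filters).** We write $p\in\mathcal A^s_{L_0}$ if the response of size $s$ is $L_0$-Lipschitz. We write $p\in\mathcal A^s_{L_1}$ if the map $H\mapsto D_ip(\mathbf X)\{HX_i\}$ has norm at most $L_1$ for every $i$ and every tuple $\mathbf X$ of size $s$.

The classes in [1] have $s=r$. In this definition matrices may carry either the operator or the Frobenius norm. A tuple with a single nonzero entry has the norm of that entry. We need only the following pointwise consequence.

**Definition 3 (Regularity).** A filter $p$ is *$(L_0,L_1)$-regular at $\mathbf X$* if, for all $i$ and all Hilbert–Schmidt operators $H$,

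$$
\|D_ip(\mathbf X)\{H\}\|\le L_0\|H\|_F,\qquad
\|D_ip(\mathbf X)\{HX_i\}\|\le L_1\|H\|_F.\tag{4}
$$

A filter in $\mathcal A^s_{L_0}\cap\mathcal A^s_{L_1}$ is regular at every tuple of size $s$. Indeed, a Lipschitz constant bounds difference quotients and hence derivatives, and $\|\cdot\|\le\|\cdot\|_F$. Padding $\mathbf X$ and $H$ with zeros in (1) gives regularity at all smaller sizes as well.

**Theorem 1.** *A filter is $(L_0,L_1)$-regular at $\mathbf S$ if and only if it is $(L_0,L_1)$-regular at every pair of frequencies.*

*Proof.* See Appendix A-A. ∎

The stability theorem follows directly.

**Theorem 2.** *Let $p\in\mathcal A^n_{L_0}\cap\mathcal A^n_{L_1}$ or, more generally, let $p$ be $(L_0,L_1)$-regular at every pair of frequencies. Under the perturbation model (2),*

$$
\|D_ip(\mathbf S)\{T_i(S_i)\}\|\le\delta L_0\tau_0+\delta L_1\tau_1\qquad(i=1,\dots,m).\tag{5}
$$

*Moreover, $p(\mathbf S)$ is stable with $K_0=m\delta L_0$ and $K_1=m\delta L_1$.*

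*Proof.* See Appendix A-B. ∎

The remainder disappears if the test also covers the perturbed model.

**Corollary 1.** *If $p$ is $(L_0,L_1)$-regular at $\tilde{\mathbf S}\oplus\mathbf S$, then*

$$
\|p(\tilde{\mathbf S})-p(\mathbf S)\|\le m\delta(L_0\tau_0+L_1\tau_1).
$$

*Proof.* See Appendix A-C. ∎

When $\tilde{\mathbf S}$ also has an orthogonal Fourier decomposition, Theorem 1 reduces this hypothesis to pairs drawn from the frequencies of the two models.

**Example 1 (Graph filters).** Let $m=1$ and let the shift be a symmetric matrix. At a diagonal matrix, (1) multiplies the entries of $H$ by the divided differences $p[\lambda,\mu]=(p(\lambda)-p(\mu))/(\lambda-\mu)$, with $p[\lambda,\lambda]=p'(\lambda)$. Regularity at all pairs therefore says that

$$
|p[\lambda,\mu]|\le L_0,\qquad |\mu\,p[\lambda,\mu]|\le L_1
$$

for all eigenvalues $\lambda,\mu$. These are two-point conditions of the type used in [3].

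### A. Stability of Neural Networks

Perturb every layer according to (2). Let $\tilde x_\ell$ be the resulting signals, with $\tilde x_0=x$, and let $\varepsilon$ be the largest error in any shift.

**Theorem 3.** *Suppose that each $p_\ell$ satisfies the hypothesis of Theorem 2 with constants $L_0^{(\ell)},L_1^{(\ell)}$, and that $\|p_\ell(\mathbf S^{(\ell)})\|\le B_\ell$. Put*

$$
\Delta_\ell=m\delta\big(L_0^{(\ell)}\tau_0^{(\ell)}+L_1^{(\ell)}\tau_1^{(\ell)}\big).
$$

*Then*

$$
\|x_N-\tilde x_N\|\le\Big[\sum_{\ell=1}^N C_\ell\Delta_\ell\prod_{j\ne\ell}C_jB_j+O(\varepsilon^2)\Big]\|x\|.\tag{6}
$$

*The remainder can be omitted if every layer satisfies the hypothesis of Corollary 1 and $B_\ell$ also bounds the perturbed filter.*

*Proof.* See Appendix A-D. ∎

The sum in (6) is the constant of [1, Theorem 5]. The case $N=1$ gives that of [1, Theorem 4].

### B. The Size of the Frequency Response

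We now show that $n$ cannot be lowered, whatever the dimensions of the frequencies.

**Proposition 1.** *Let $d_1\ge\dots\ge d_q\ge1$ with $q\ge2$, and let $L_0,L_1>0$. There is a multigraph model with two symmetric shifts whose irreducible summands are pairwise non isomorphic and have dimensions $d_1,\dots,d_q$. In this model, some filter lies in $\mathcal A^s_{L_0}\cap\mathcal A^s_{L_1}$ for every $s<n=d_1+d_2$ and violates both conclusions of Theorem 2.*

*Proof.* See Appendix B-A. ∎

The smallest instance is $S_1=\operatorname{diag}(1,2)$, $S_2=0$ and $p=t_2t_1-t_1t_2$. Here $r=1$ and the scalar response is zero, yet $D_2p(\mathbf S)\{H\}=HS_1-S_1H$ is not. When $d_1\ge2$, the shifts in our construction do not commute.

This instance also locates the gap in [1, Appendix D-B]. That proof uses a homomorphism sending $1\otimes f(\boldsymbol\Lambda_k)$ to $1\otimes f(\boldsymbol\Lambda_l)$. For $f=t_1-k$ and $l\ne k$, such a map would send zero to a nonzero element.

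It remains to cover the case in which filters really are determined by their responses of size $r$.

**Proposition 2.** *If $p\in\mathcal A^s_{L_1}$, its response of size $s$ is constant. Consequently, if the map from filters to responses of size $r$ is an isomorphism, as postulated in [1, Definition 6], then Theorems 3–5 and Corollary 1 of [1] hold as printed, with left-hand side zero.*

*Proof.* See Appendix B-B. ∎

Thus conditions imposed on *all* matrices of a given size are too restrictive for polynomials. This is why Theorem 2 asks for (4) only at the pairs of frequencies that occur in the model. Every polynomial meets that hypothesis with finite constants.

**Remark 1.** For arbitrary $\mathcal S$, including $\mathcal S=\{S_1,\dots,S_m\}$, we have $\|T_{0,i}\|\le\tau_0+\tau_1\|S_i\|$. Our stability bounds then hold with $L_1+L_0\max_i\|S_i\|$ in place of $L_1$. For $p\in\mathcal A^n_{L_0}\cap\mathcal A^n_{L_1}$, Theorems 2 and 3 need no change, because Proposition 2 and Theorem 1 give $D_ip(\mathbf S)=0$.

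## VI. Discussion and Conclusions

A filter acts on one frequency at a time, whereas a perturbation moves energy from one frequency to another. First order stability is therefore decided by pairs of frequencies. By Theorem 1, testing on pairs loses nothing: it gives the best constants in (4) for the whole model. These constants can be found from matrices of size at most $2r$, however large the signal space is. Any procedure that promotes stability by constraining the frequency response should accordingly evaluate it on the direct sums $\boldsymbol\Lambda_k\oplus\boldsymbol\Lambda_l$.

## Appendix A. Proof of Theorems

### A. Proof of Theorem 1

By (1), both maps in (4) have the form

$$
\Phi_{\mathbf X}(H)=\sum_j f_j(\mathbf X)\,H\,h_j(\mathbf X),
$$

where for the second map $h_j$ is replaced by $t_ih_j$. Fix either map, and let $L$ be its constant.

The space $\mathcal U_k+\mathcal U_l$ and its orthogonal complement are invariant under the shifts. Hence, for any operator $G$ on $\mathcal U_k+\mathcal U_l$,

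$$
\Phi_{\mathbf S}(G\oplus0)=\Phi_{\mathbf S_{kl}}(G)\oplus0.\tag{7}
$$

So regularity at $\mathbf S$ implies regularity at every pair.

Conversely, assume regularity at every pair. The block $P_kHP_l$ has the form $G\oplus0$, and the projections commute with the shifts. By (7),

$$
\|P_k\Phi_{\mathbf S}(H)P_l\|=\|\Phi_{\mathbf S}(P_kHP_l)\|\le L\|P_kHP_l\|_F .
$$

For signals $u,v$ with finitely many Fourier components, it follows that

$$
|\langle\Phi_{\mathbf S}(H)u,v\rangle|
\le L\sum_{k,l}\|P_kHP_l\|_F\,\|P_lu\|\,\|P_kv\|
\le L\|H\|_F\|u\|\|v\|.
$$

The last step is Cauchy–Schwarz, with $\sum_{k,l}\|P_kHP_l\|_F^2=\|H\|_F^2$ and $\sum_{k,l}\|P_lu\|^2\|P_kv\|^2=\|u\|^2\|v\|^2$. Such signals are dense, so $\|\Phi_{\mathbf S}(H)\|\le L\|H\|_F$. ∎

### B. Proof of Theorem 2

Pairs of frequencies have size at most $n$. Under either hypothesis, Theorem 1 therefore shows that $p$ is regular at $\mathbf S$. By linearity and (2),

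$$
\|D_ip(\mathbf S)\{T_{0,i}+T_{1,i}S_i\}\|
\le L_0\|T_{0,i}\|_F+L_1\|T_{1,i}\|_F
\le\delta L_0\tau_0+\delta L_1\tau_1 .
$$

This is (5). Expanding the finitely many monomials of $p$ gives

$$
p(\tilde{\mathbf S})-p(\mathbf S)=\sum_{i=1}^m D_ip(\mathbf S)\{\tilde S_i-S_i\}+O(\varepsilon^2),
$$

and (3) follows by summing (5) over $i$. ∎

### C. Proof of Corollary 1

Put $\mathbf X=\tilde{\mathbf S}\oplus\mathbf S$. For an operator $A$ on $\mathcal M$, write $\widehat A=\begin{pmatrix}0&A\\0&0\end{pmatrix}$. Block multiplication gives $[X_i,\widehat I\,]=\widehat T_{0,i}+\widehat T_{1,i}X_i$. Commutators obey the product rule, so

$$
\begin{pmatrix}0&p(\tilde{\mathbf S})-p(\mathbf S)\\0&0\end{pmatrix}
=[p(\mathbf X),\widehat I\,]
=\sum_{i=1}^m D_ip(\mathbf X)\{\widehat T_{0,i}+\widehat T_{1,i}X_i\}.
$$

Now apply (4) and (2), noting that $A\mapsto\widehat A$ preserves both norms. ∎

### D. Proof of Theorem 3

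Let $A_\ell$ and $\tilde A_\ell$ be the original and perturbed filters of layer $\ell$, and let $e_\ell=\|x_\ell-\tilde x_\ell\|$. The assumptions on $\sigma_\ell$ give

$$
\|x_{\ell-1}\|\le\|x\|\prod_{j<\ell}C_jB_j,\qquad
e_\ell\le C_\ell\|A_\ell-\tilde A_\ell\|\,\|x_{\ell-1}\|+C_\ell\|\tilde A_\ell\|\,e_{\ell-1}.
$$

Since $e_0=0$ and $\|A_\ell-\tilde A_\ell\|=O(\varepsilon)$, induction gives $e_\ell=O(\varepsilon)\|x\|$. Replacing $\|\tilde A_\ell\|$ by $B_\ell$ thus costs $O(\varepsilon^2)\|x\|$. By Theorem 2,

$$
e_\ell\le C_\ell B_\ell\,e_{\ell-1}+\Big[C_\ell\Delta_\ell\prod_{j<\ell}C_jB_j+O(\varepsilon^2)\Big]\|x\|.
$$

Iterating yields (6). Under the additional hypotheses, $\|A_\ell-\tilde A_\ell\|\le\Delta_\ell$ and $\|\tilde A_\ell\|\le B_\ell$, so no remainder arises. ∎

## Appendix B. Proof of Propositions

Nothing in Appendix A depends on this appendix.

### A. Proof of Proposition 1

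For $\nu\ge2$, define

$$
w_\nu(t_1,t_2)=\sum_{\pi}\operatorname{sgn}(\pi)\;t_1^{\pi(1)-1}\,t_2\,t_1^{\pi(2)-1}\,t_2\cdots t_2\,t_1^{\pi(\nu)-1},
$$

where $\pi$ runs over the permutations of $\{1,\dots,\nu\}$. Then $w_\nu(X,Y)$ is an alternating multilinear function of $I,X,\dots,X^{\nu-1}$. For matrices of size $s<\nu$, these powers are linearly dependent by the Cayley–Hamilton theorem. Hence the response of size $s$ is zero.

Now let $X=\operatorname{diag}(1,\dots,d)$ with $d\ge\nu$, and let $Y$ be tridiagonal. Each factor $Y$ changes an index by at most one, so only the index sequence $1,2,\dots,\nu$ contributes to the $(1,\nu)$ entry. The sum over $\pi$ is then a Vandermonde determinant:

$$
[w_\nu(X,Y)]_{1\nu}=Y_{12}Y_{23}\cdots Y_{\nu-1,\nu}\prod_{1\le a<b\le\nu}(b-a).\tag{8}
$$

Let $\mathcal A$ be the free algebra on two generators, and put $d=d_1+\dots+d_q$ and $S_1=\operatorname{diag}(1,\dots,d)$. Let $S_2$ be the adjacency matrix of disjoint paths on consecutive groups of $d_1,\dots,d_q$ vertices.

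A subspace invariant under $S_1$ is spanned by coordinate vectors. If it is also invariant under $S_2$, its vertices form a union of these paths. So the paths give the irreducible summands. They are pairwise non isomorphic because $S_1$ has disjoint spectra on them.

Perturb only $S_2$, by adding an edge of weight $\varepsilon$ between vertices $d_1$ and $d_1+1$. This additive perturbation has $\delta=\sqrt2$, $\tau_0=\varepsilon$ and $\tau_1=0$. Take $p=c\,w_n$ with $c>2\sqrt2L_0$. Its responses of size less than $n$ vanish, so it lies in the required classes.

By (8), the $(1,n)$ entry of $p(\tilde{\mathbf S})$ equals $c'\varepsilon$ for a constant $c'\ge c$. Therefore both $D_2p(\mathbf S)\{T_2(S_2)\}$ and $p(\tilde{\mathbf S})-p(\mathbf S)$ have norm at least $c\varepsilon$. The conclusions of Theorem 2 would bound these norms by $\sqrt2L_0\varepsilon$ and $2\sqrt2L_0\varepsilon+O(\varepsilon^2)$, respectively. Both bounds fail for small $\varepsilon>0$. ∎

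The same formula shows that the remainder in (6) is needed, even for one layer with $\sigma_1$ the identity. Take $S_1=\operatorname{diag}(1,2,3)$ and $S_2=0$, so that $n=2$. Then $w_3\in\mathcal A^2_{L_0}\cap\mathcal A^2_{L_1}$ for arbitrarily small $L_0,L_1>0$. Yet adding the edges $\{1,2\}$ and $\{2,3\}$ with weight $\varepsilon$ changes the $(1,3)$ entry of the filter by $2\varepsilon^2$.

### B. Proof of Proposition 2

Fix a tuple $\mathbf X$ of size $s$. Taking $H=I$ in Definition 2 shows that

$$
t\,\frac{d}{dt}\,p(t\mathbf X)=\sum_{i=1}^m D_ip(t\mathbf X)\{tX_i\}
$$

is bounded for $t\in\mathbb R$. It is a polynomial in $t$ that vanishes at $0$, so it vanishes identically. Hence $p(\mathbf X)=cI$, where $c$ is the constant term of $p$.

If responses of size $r$ determine filters, every integral Lipschitz filter is therefore the constant $c$ in $\mathcal A$. This filter has zero derivatives, and its perturbed realization is $cI$. All the left-hand sides in question are zero. ∎
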